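# LTL with Remote Relational Constraints Is Decidable Exactly over Cellular Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

We study LTL over a constraint system, that is, a set with finitely many relations, one of which is equality. Models are infinite sequences of valuations. Any quantifier-free condition may be applied both to nearby values and to values that occur somewhere in the future. We prove that satisfiability is decidable if and only if the constraint system is *cellular*: it consists of a finite part and interchangeable copies of finitely many finite pieces. No homogeneity or computability assumption is needed. When all relations are at most binary, undecidability needs only remote constraints between one current and one future value. For such systems, the same classification holds for two-variable logic on data words. We also answer a question of Bhaskar by showing that his Logic of Remote Constraints is undecidable over every infinite linear order even without past constraints.

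# 1. Introduction

Constraint LTL [DD07] compares data values at positions a fixed distance apart. These comparisons are called *local*, and they are decidable over many domains, including $(\mathbb R,<,\approx)$ and $(\mathbb Z,<,\approx)$. The Temporal Logic of Repeating Values [DDG12, DFP16] also has *remote* constraints, such as "the value of $x$ occurs in $y$ at some later position". It is decidable, but its only relation is equality.

Bhaskar [Bha22] investigated how the two can be combined over a linear order. He proved decidability over dense and open orders when order tests and repetition tests use disjoint sets of variables. He proved undecidability when the two sets interact, and also when remote constraints such as $x<\mathbf{XF}y$ are allowed. Both undecidability proofs use repetitions in the past, and he asked whether the logic with remote order constraints is still undecidable without them.

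Behind these results lies a more general question: over which domains can the relations be used remotely as well as locally? We answer it for every constraint system $\mathcal D$ with finitely many relations, including equality. Our results are the following.

1. If $\mathcal D$ is cellular, satisfiability is decidable, even with past operators, nested tests, and remote constraints that look into the past instead of the future.
2. If $\mathcal D$ is not cellular, satisfiability is $\Pi^0_1$-hard already without any of these features. In general the proof uses quantifier-free conditions on several future values. If all relations are at most binary, it only needs a relation or its negation between one current and one future value.
3. Over every infinite linear order, both of Bhaskar's undecidable logics remain undecidable without past constraints.
4. If all relations are at most binary, two-variable logic with order and successor on data words over $\mathcal D$ is decidable if and only if $\mathcal D$ is cellular. This holds for finite words and for infinite words.

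Earlier results of this kind concern particular domains. Two-variable logic is decidable for equality and undecidable for linear order [BDMSS11] and for nested equivalences [BB07]. Repetitions of pairs of values are undecidable [DFP16]. Decker and Thoma [DT16] classify the dependencies between attributes that keep freeze LTL decidable on finite words. The decidable formalisms of [BP23] and [TZ22] compare values with selected past values or with extrema, and have no test for arbitrary repetitions. A classification over all homogeneous domains was proposed for Petri nets with data by Lasota [Las16], with well-quasi-ordering as the dividing line.

Our undecidability proof has two sources. The first is the undecidability of recurrence for faulty counter and channel machines [May03, OW06, DL09]. The second is the theory of mutually algebraic structures [LT20]. Splitting non-cellular structures according to mutual algebraicity is a strategy described in [BL22a], and related configurations in saturated models appear in [BL22b]. Here the configurations must be found inside the given domain, and they must support a counter simulation that stays sound whatever else the domain contains.

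**Outline**: Section 2 defines the logic and recalls the results we use. Section 3 proves decidability over cellular systems. Section 4 proves undecidability over all other systems, and then treats linear orders and two-variable logic. The Conclusion lists open questions.

# 2. Preliminaries

## 2.1 LTL with local and remote constraints

A *constraint system* $\mathcal D$ is a non-empty set $D$ with finitely many relations, including the equality relation $\approx$. It is *binary* if no relation has arity greater than two. A *literal* is an atomic first-order formula over $\mathcal D$ or its negation.

The terms and formulae of the logic $\mathrm{LRC}^*(\mathcal D)$ are given by

$$t::=\mathbf X^i x\mid\langle\phi?\rangle y\mid\langle\phi?\rangle^{-1}y,$$

$$\phi::=[\theta](t_1,\dots,t_n)\mid\phi\wedge\phi\mid\neg\phi\mid\mathbf X\phi\mid\phi\mathbf U\phi\mid\mathbf X^{-1}\phi\mid\phi\mathbf S\phi.$$

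Here $x,y$ are variables, $i\in\mathbb N$, and $\theta$ is a quantifier-free formula over $\mathcal D$ in $n$ variables. The three kinds of terms are called *local*, *future* and *past*. A single constraint $[\theta](t_1,\dots,t_n)$ may not contain both a future and a past term. It is *local* if all its terms are local, and *remote* otherwise.

A *model* $\sigma$ is an infinite sequence of maps from the variables to $D$. At a position $p$, each term denotes a set of values:

- $\mathbf X^ix$ denotes $\{\sigma(p+i)(x)\}$;
- $\langle\phi?\rangle y$ denotes $\{\sigma(q)(y): q>p\text{ and }\sigma,q\models\phi\}$;
- $\langle\phi?\rangle^{-1}y$ denotes $\{\sigma(q)(y): q<p\text{ and }\sigma,q\models\phi\}$.

We put $\sigma,p\models[\theta](t_1,\dots,t_n)$ if $\theta(d_1,\dots,d_n)$ holds for some values $d_j$ taken from the sets denoted by the $t_j$. Each occurrence of a term thus chooses its own position, and $\neg[\theta](\dots)$ is a universal statement. The other connectives have their usual meaning. A formula is *satisfiable* if it holds at position $0$ of some model.

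We abbreviate $\langle\top?\rangle y$ to $\mathbf{XF}y$ and $\langle\top?\rangle^{-1}y$ to $\mathbf{XF}^{-1}y$. We omit the brackets in local constraints and in infix expressions such as $x<\mathbf{XF}y$. If $|D|\geq2$, a proposition can be encoded as an equality between two dedicated variables, so we use propositions freely.

The fragment $\mathrm{LRC}^{\mathrm{XF}}(\mathcal D)$ has only the terms $\mathbf X^ix$ and $\mathbf{XF}y$, and only the temporal operators $\mathbf X$ and $\mathbf U$. One of its formulae is *basic* if every remote constraint in it has the form $[\ell](x,\mathbf{XF}y)$ for a literal $\ell$.

## 2.2 Logics of repeating values

The logic $\mathrm{CLTL}^{\mathrm{XF},\mathrm{XF}^{-1}}$ is the fragment of $\mathrm{LRC}^*((\mathbb N,\approx))$ with the constraints $x\approx\mathbf X^iy$, $x\approx\mathbf{XF}y$ and $x\approx\mathbf{XF}^{-1}y$.

**Theorem 2.2.1** ([DDG12, Theorem 6(I)]). *Satisfiability for $\mathrm{CLTL}^{\mathrm{XF},\mathrm{XF}^{-1}}$ is decidable.*

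A *data word* over a binary system $\mathcal D$ is a sequence of positions, each carrying a letter from a finite alphabet and a value from $D$. The logic $\mathrm{FO}^2(\mathcal D)$ has two first-order variables ranging over positions. It can test letters, the order and successor relations on positions, and the relations of $\mathcal D$ on the values. The alphabet is part of the input to the satisfiability problem.

**Theorem 2.2.2** ([BDMSS11]). *Satisfiability for $\mathrm{FO}^2((\mathbb N,\approx))$ is decidable over finite and over infinite data words.*

## 2.3 Cellular and mutually algebraic systems

A system $\mathcal D$ is *cellular* if its domain can be written as

$$D=K\uplus(S_1\times J_1)\uplus\dots\uplus(S_r\times J_r),\qquad r\ge0,$$

where $K$ and the $S_i$ are finite, the $J_i$ are infinite, and the following condition holds. Every permutation of $J_i$, applied to the second coordinate of $S_i\times J_i$ and fixing all other elements, is an automorphism of $\mathcal D$. For countable structures this notion goes back to Schmerl [Sch90]; see [BL22a].

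Finite systems, sets with unary predicates, and infinite perfect matchings are cellular. Infinite linear orders, infinite paths, the random graph, and an equivalence relation with one class of each finite size are not.

An *$m$-array* is a set of $m$ tuples, no two of which share an entry. Let $a\geq 2$ be the maximal arity of $\mathcal D$. The system has *uniformly bounded arrays* if there are $m$ and $N$ with the following property. For every $1\le l\le a$ and every finite $B\subseteq D$, at most $N$ quantifier-free types of $l$-tuples over $B$ have an $m$-array of realisations.

A formula with parameters from $D$ is *mutually algebraic* if there is a bound on the number of its solutions in which any one element occurs. Every formula in one variable is mutually algebraic.

**Theorem 2.3.1** (Laskowski and Terry [LT20, Theorem 2.1 and Section 6]). *If $\mathcal D$ has uniformly bounded arrays, then every atomic formula is equivalent in $\mathcal D$ to a Boolean combination of quantifier-free mutually algebraic formulae with parameters.*

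# 3. Decidability over cellular systems

## 3.1 Introduction

**Problem 1.** Fix a constraint system $\mathcal D$. Given a formula of $\mathrm{LRC}^*(\mathcal D)$, is it satisfiable?

For cellular $\mathcal D$ we reduce this problem to Theorem 2.2.1. We first represent each value by a label and a number.

**Lemma 3.1.1.** *If $\mathcal D$ is cellular, there are a finite set $L$ and a map $h:L\times\mathbb N\to D$ such that:*

*(a) every countable subset of $D$ is sent into the range of $h$ by some automorphism;*

*(b) for quantifier-free $\theta$, the truth of $\theta(h(\lambda_1,n_1),\dots,h(\lambda_k,n_k))$ is computable from $\theta$, the labels $\lambda_j$, and the equalities that hold among the $n_j$.*

*Proof.* Let $L=K\uplus S_1\uplus\dots\uplus S_r$. Fix injections $e_i:\mathbb N\to J_i$, bijective when $J_i$ is countable. Put $h(\lambda,n)=\lambda$ for $\lambda\in K$, and $h(\lambda,n)=(\lambda,e_i(n))$ for $\lambda\in S_i$.

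Any countable subset of $J_i$ can be moved into the range of $e_i$ by a permutation of $J_i$. This gives (a). Two tuples of numbers with the same equalities differ by a permutation of $\mathbb N$, which induces an automorphism through the $e_i$. Hence each relation of $\mathcal D$ is described by a finite table, which gives (b). ∎

## 3.2 Proof of decidability

**Lemma 3.2.1.** *If $\mathcal D$ is cellular, satisfiability for $\mathrm{LRC}^*(\mathcal D)$ reduces to satisfiability for $\mathrm{LRC}^*((\mathbb N,\approx))$.*

*Proof.* For each variable $x$ and label $\lambda\in L$, introduce a proposition $\lambda_x$. Require that exactly one label holds for each variable at each position. We define a translation $\phi\mapsto\phi^\dagger$ that commutes with the connectives.

A constraint $[\theta](t_1,\dots,t_n)$ becomes a disjunction over the choices of labels and equality pattern that make $\theta$ true, as given by Lemma 3.1.1(b). Each disjunct applies its equality pattern to the terms, with the following changes:

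- for a term $\mathbf X^ix$ with label $\lambda$, we add the conjunct $\mathbf X^i\lambda_x$;
- a term $\langle\chi?\rangle y$ with label $\lambda$ becomes $\langle(\chi^\dagger\wedge\lambda_y)?\rangle y$, and past terms are treated likewise.

By induction, a labelled model satisfies $\phi^\dagger$ at the same positions at which its image under $h$ satisfies $\phi$. By Lemma 3.1.1(a), every model of $\phi$ is such an image, up to an automorphism. ∎

Call a constraint *simple* if it has the form $x\approx\mathbf X^iy$, $x\approx\langle\chi?\rangle y$ or $x\approx\langle\chi?\rangle^{-1}y$.

**Lemma 3.2.2.** *From a formula of $\mathrm{LRC}^*((\mathbb N,\approx))$ one can compute an equisatisfiable formula whose constraints are all simple.*

*Proof.* Local constraints are expressible by simple ones. We eliminate the other constraints from the inside out. After naming local terms by fresh variables, consider

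$$\alpha=[\theta](x_1,\dots,x_k,t_1,\dots,t_l),\qquad t_s=\langle\chi_s?\rangle y_s,$$

where the $\chi_s$ contain only simple constraints. Put $n=k+l$. For non-empty $S\subseteq\{1,\dots,l\}$, let $W_S(p)$ be the intersection of the sets denoted at $p$ by the $t_s$ with $s\in S$. These sets decrease as $p$ grows.

Introduce variables $w_{S,1},\dots,w_{S,n}$. Require that one of the following holds at each position $p$:

- (W1) their values are $n$ distinct members of $W_S(p)$;
- (W2) their values never change from $p$ onwards, and include all of $W_S(p)$.

Every model can be extended in this way. Use (W1) until $|W_S(p)|<n$, and use (W2) from then on.

Condition (W1) is expressible by simple constraints. For (W2), observe that

$$\mathrm{In}_S(v)=\bigwedge_{s\in S}\big((\chi_s\wedge v\approx y_s)\vee v\approx t_s\big)$$

holds at $q>0$ exactly when the value of $v$ belongs to $W_S(q-1)$. Then (W2) is expressed by

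$$\mathbf G\bigwedge_j w_{S,j}\approx\mathbf Xw_{S,j}\ \ \wedge\ \ \mathbf{XG}\bigwedge_{s\in S}\Big(\mathrm{In}_S(y_s)\Rightarrow\bigvee_j y_s\approx w_{S,j}\Big).$$

Indeed, $W_S(q-1)\subseteq W_S(p)$ for $q>p$. Conversely, if $e\in W_S(p)$ and $q>p$ is the first position where some $y_s$ with $s\in S$ has value $e$, then $e\in W_S(q-1)$.

Let $V$ consist of the $x_j$ and all the $w_{S,j}$. Suppose that $\alpha$ holds at $p$, with witnesses $d_1,\dots,d_l$ for the future terms. Suppose that some witness $e$ is not the current value of a variable in $V$, and put $S=\{s:d_s=e\}$. Since $e\in W_S(p)$, condition (W2) fails for $S$, so (W1) holds. At most $n-1$ of the values of the $w_{S,j}$ occur among the values of the $x_j$ and the witnesses. Replace $e$ by one that does not occur. This preserves all equalities and inequalities, and hence $\theta$.

Repeating this step puts all witnesses among the values of $V$. We may therefore replace $\alpha$ by

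$$\bigvee_{v_1,\dots,v_l\in V}\Big(\theta(\bar x,\bar v)\wedge\bigwedge_s v_s\approx t_s\Big).$$

For past terms, reverse the direction of time. The sets $W_S(p)$ now increase. On the initial interval where they have fewer than $n$ elements, the variables $w_{S,j}$ are constant and list the union of these sets. The mirror image of (W2) is expressed with $\mathbf X^{-1}$ and $\mathbf S$. ∎

**Theorem 3.2.3.** *If $\mathcal D$ is cellular, satisfiability for $\mathrm{LRC}^*(\mathcal D)$ is decidable.*

*Proof.* After the two lemmas, it remains to remove the tests $\chi$, which we do as in [DFP16]. Add a variable $\kappa$ that is constant and always differs from the existing variables. An injective renaming of values makes room for it. For each term $\langle\chi?\rangle y$ or $\langle\chi?\rangle^{-1}y$, add a variable $y_\chi$ that equals $y$ where $\chi$ holds and $\kappa$ elsewhere. Working from the inside out, replace $x\approx\langle\chi?\rangle y$ by $x\approx\mathbf{XF}y_\chi$, and likewise for the past. Theorem 2.2.1 now applies. ∎

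# 4. Undecidability results

## 4.1 Counter formulae

We first isolate the property that makes the logic undecidable.

An *action sequence* is an infinite word over $\{\mathit{inc},\mathit{dec},\mathit{zero},\mathit{skip}\}$. It acts on a counter that starts at $0$. The action $\mathit{inc}$ adds one. The action $\mathit{dec}$ subtracts one, unless the value is $0$; in that case it changes nothing and is called a *fault*. The other actions leave the value unchanged.

The sequence is *weakly correct* if the value is $0$ at every $\mathit{zero}$. It is *correct* if, in addition, it has no faults. A *segment* runs from the start, or from just after a $\mathit{zero}$, up to and including the next $\mathit{zero}$.

**Lemma 4.1.1.** *Suppose that, in every segment, the increments can be mapped injectively to later decrements of that segment. Then the sequence is weakly correct.*

*Proof.* Suppose that the value is positive at a $\mathit{zero}$ in position $q$. Let $p<q$ be the last position entered with value $0$. There are no faults in $[p,q)$, so this interval contains more increments than decrements. This contradicts the hypothesis. ∎

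A *counter formula* is a formula $\Gamma$ with propositions $\mathit{inc},\mathit{dec},\mathit{zero}$ that has the two properties below. We consider only models in which at most one of these propositions holds at each position, and read "none" as $\mathit{skip}$.

- (C1) The action sequence of every model of $\Gamma$ is weakly correct.
- (C2) Every correct sequence with infinitely many $\mathit{inc}$ and infinitely many $\mathit{zero}$ is the action sequence of a model of $\Gamma$.

The next proof adapts the decreasing-budget construction of [May03, OW06]; see also [DL09, Theorem 2.9].

**Lemma 4.1.2.** *Consider a fragment of the logic that has propositions and is closed under the Boolean connectives, $\mathbf X$, $\mathbf U$ and renaming of variables. If it contains a counter formula, its satisfiability problem is $\Pi^0_1$-hard.*

*Proof.* Let $M$ be a deterministic machine with counters $c_1,c_2$, both initially zero. We build a program with counters $c_1,c_2,n,s,m,t$. Write $u\to v$ for $\mathit{dec}(u)\,\mathit{inc}(v)$, and put $\mathrm{drain}(u,v)=(u\to v)^*\,\mathit{zero}(u)$.

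Let $\mathrm{Sim}$ be the regular language obtained by following the control graph of $M$ from its initial state and stopping at any state, with these replacements:

- an increment of $c_j$ becomes $n\to c_j$;
- a decrement of $c_j$ becomes $c_j\to s$;
- a successful zero test of $c_j$ becomes $\mathit{zero}(c_j)\,(n\to s)$.

Let $\mathrm{Tick}$ perform $\mathit{inc}(c)\,\mathit{dec}(c)$ for each of the six counters. Define

$$\begin{aligned}
\mathrm{Round}={}&\mathrm{Sim}\ \mathit{zero}(n)\ \mathrm{drain}(c_1,n)\ \mathrm{drain}(c_2,n)\ \mathrm{drain}(s,n),\\
\mathrm{Phase}={}&\mathrm{Tick}\ \mathit{inc}(m)\ \big(\mathit{dec}(m)\,\mathit{inc}(t)\,\mathit{inc}(n)\big)^*\ \mathit{zero}(m)\ \mathrm{drain}(t,m)\\
&\big(\mathrm{Round}\ \mathit{dec}(n)\big)^*\ \mathit{zero}(n).
\end{aligned}$$

If $M$ does not halt, infinitely many of its steps are not decrements. So $\mathrm{Sim}$ can exhaust any value of $n$ without faults. Hence some word of $\mathrm{Phase}^\omega$ is correct for all counters; its $k$th phase has $k$ rounds. In this word every counter is incremented and tested infinitely often.

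Conversely, suppose that a word of $\mathrm{Phase}^\omega$ is weakly correct for all counters. The copying loops cannot lose value, so the rounds of phase $k$ begin with $n=N$ for some $N\ge k$. Each round starts and ends with $c_1=c_2=s=0$. During a round, the sum $n+s+c_1+c_2$ grows by the number of faults.

Consider the last round of phase $k$ that starts with $n\ge N$. After the following $\mathit{dec}(n)$ we have $n<N$, so this round has no faults. It therefore follows the true computation of $M$. Each simulated step lowers $n$ by at most one, and $n$ reaches $0$, so $M$ makes at least $k$ steps. Since $k$ is arbitrary, $M$ does not halt.

Finally, describe the accepting runs of a Büchi automaton for $\mathrm{Phase}^\omega$ by an LTL formula, using propositions for its transitions. Conjoin one copy of $\Gamma$ for each counter, on disjoint variables. By (C1) and (C2), the result is satisfiable exactly when $M$ does not halt. ∎

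## 4.2 The structure of non-cellular systems

Let $\psi(\bar x;\bar y)$ be quantifier-free, with $|\bar y|=l$. A *staircase* of width $l$ for $\psi$ is a sequence $(\bar b_i,A_i)_{i\ge1}$ of parameter tuples $\bar b_i$ and finite *blocks* $A_i\subseteq D^l$ such that:

- $|A_i|\ge i$, the blocks are disjoint, and no two tuples in their union share an entry;
- $\psi(\bar b_i;\bar a)$ is true for $\bar a\in A_i$, and false for $\bar a\in A_j$ with $j>i$.

Every infinite subsequence of a staircase is again a staircase.

A *mixture* of a set of $l$-tuples is an $l$-tuple whose $s$th entry, for each $s$, is the $s$th entry of some member of the set. A staircase is *clean* if, for every $i$ and every mixture $\bar u$ of $\bigcup_{j\ge i}A_j$,

$$\psi(\bar b_i;\bar u)\iff\bar u\in A_i.$$

Staircases of width one are clean. For larger widths we need this condition because the future terms in a constraint choose their positions independently.

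**Lemma 4.2.1.** *Let $\Delta$ be a finite set of quantifier-free formulae $\psi(\bar x;\bar y)$ with a common tuple $\bar y$ of length $l$. Suppose that neither these formulae nor their negations have a staircase. Let $\mathcal L$ be a non-empty family of subsets of $D^l$ such that, whenever a member is split in two, one part is again a member.*

*Then there are $P\in\mathcal L$ and $m$ such that no instance $\psi(\bar b;\bar y)$, with $\psi\in\Delta$, splits $P$ into two parts that both contain an $m$-array.*

*Proof.* Suppose otherwise, and start with any $P_1\in\mathcal L$. Assume that $P_i\in\mathcal L$ and $A_1,\dots,A_{i-1}$ have been chosen, and that these blocks use $e$ entries in total. Choose an instance $\psi_i(\bar b_i;\bar y)$ that splits $P_i$ into two parts, each containing an $(i+e)$-array. Let $P_{i+1}$ be a part that belongs to $\mathcal L$. In the other part, choose an $i$-array $A_i$ that avoids the $e$ earlier entries.

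All later blocks lie in $P_{i+1}$. Pass to a subsequence on which both $\psi_i$ and its truth value on $A_i$ are constant. This gives a staircase for a member of $\Delta$ or its negation, a contradiction. ∎

**Lemma 4.2.2.** *If no literal has a staircase, then $\mathcal D$ has uniformly bounded arrays.*

*Proof.* Call $P\subseteq D^l$ *wide* if, for all $m$ and $N$, there is a finite $B$ over which more than $N$ quantifier-free types have an $m$-array of realisations in $P$. If the conclusion fails, then $D^l$ is wide for some $l$.

If the bounds $(m,N)$ show that neither $P_0$ nor $P_1$ is wide, then $(2m,2N)$ shows that $P_0\cup P_1$ is not wide. So Lemma 4.2.1 applies to the family of wide sets. Take for $\Delta$ all atomic formulae in $\bar y$ and parameter variables; there are finitely many up to renaming the latter.

We obtain a wide set $P$ and a number $m$. Since $P$ is wide, two distinct types over some finite set have $m$-arrays in $P$. An instance of an atomic formula separates these types, contradicting the choice of $P$ and $m$. ∎

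**Lemma 4.2.3.** *If some quantifier-free formula has a staircase, then some quantifier-free formula has a clean staircase.*

*Proof.* Choose a staircase $(\bar b_i,A_i)$, for a formula $\psi$, whose width $l$ is minimal over all quantifier-free formulae. We may assume $l\ge2$. Call a subset $T$ of $\bigcup_iA_i$ *large* if the numbers $|T\cap A_i|$ are unbounded. When a large set is split in two, one part is large.

Let $I$ be a non-empty proper subset of $\{1,\dots,l\}$. Regard the variables $y_s$ with $s\notin I$ as further parameters of $\psi$. There are no staircases of width $|I|$, so Lemma 4.2.1 applies to the projections onto $I$ of the large subsets of any large set. Treating the sets $I$ one after another, we obtain a large set $T$ and a number $m$ with the following property.

$(*)$ Fix such an $I$, and fix values for all variables of $\psi$ except the $y_s$ with $s\in I$. Fill those places with the corresponding entries of a tuple $t\in T$. Then $\psi$ has the same truth value for all but at most $m$ choices of $t$.

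Let $\pi=(I_1,\dots,I_r)$ be an ordered partition of $\{1,\dots,l\}$ with $r\ge2$. For $t_1,\dots,t_r\in T$, let $F^r_\pi(\bar b;t_1,\dots,t_r)$ be the truth value of $\psi(\bar b;\bar u)$, where $\bar u$ takes its entries in $I_j$ from $t_j$. By $(*)$, this function is constant in each argument $t_j$, with at most $m$ exceptions, when the other arguments are fixed.

For $j=r-1,\dots,0$, define $F^j_\pi(\bar b;t_1,\dots,t_j)$ to be the value of $F^{j+1}_\pi(\bar b;t_1,\dots,t_j,t)$ for all but at most $m$ tuples $t\in T$. To continue this definition, we must check that $F^j_\pi$ is again constant in each argument with at most $m$ exceptions. If not, it takes both values $m+1$ times as one argument varies. Since $T$ is infinite, some $t$ is unexceptional for all these $2m+2$ argument lists. Then $F^{j+1}_\pi$ also takes both values $m+1$ times, a contradiction.

There are finitely many partitions $\pi$. So there is an infinite set $J$ of indices along which $|T\cap A_i|$ tends to infinity and every $F^0_\pi(\bar b_i)$ is constant.

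We choose $i_0<i_1<\cdots$ in $J$ and, for $k\ge1$, sets $A'_k\subseteq T\cap A_{i_k}$ of size $k$. The tuples are picked one at a time. A tuple $t$ picked for $A'_k$ must satisfy

$$F^{j+1}_\pi(\bar b;t_1,\dots,t_j,t)=F^j_\pi(\bar b;t_1,\dots,t_j)$$

for all $\pi$ and $j$, all previously picked $t_1,\dots,t_j$, and all $\bar b\in\{\bar b_{i_0},\dots,\bar b_{i_k}\}$. These conditions exclude a number of tuples that is bounded in terms of $k,l,m$ alone. The choice is therefore possible if $i_k$ is large enough.

Now put

$$\theta(\bar x,\bar x';\bar y)=\psi(\bar x;\bar y)\wedge\neg\psi(\bar x';\bar y),$$

and use $(\bar b_{i_k},\bar b_{i_0})$ as the parameters for the block $A'_k$. Let $\bar u$ be a mixture of $\bigcup_{j\ge k}A'_j$.

If $\bar u$ is itself a member of some $A'_j$, then $\psi(\bar b_{i_0};\bar u)$ is false. Hence $\theta$ holds exactly when $j=k$.

Otherwise $\bar u$ draws its entries from at least two tuples. Listing these in the order in which they were picked determines an ordered partition $\pi$. The conditions above give

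$$\psi(\bar b_{i_k};\bar u)=F^0_\pi(\bar b_{i_k})=F^0_\pi(\bar b_{i_0})=\psi(\bar b_{i_0};\bar u),$$

so $\theta$ is false. The new staircase is therefore clean. ∎

**Theorem 4.2.4.** *If $\mathcal D$ is not cellular, at least one of the following holds.*

*(I) Some quantifier-free formula has a clean staircase.*

*(II) There are a quantifier-free formula $\eta(u,v,\bar w,\bar c)$ and values for $\bar c$ such that $\exists\bar w\,\eta$ defines a graph $G$ on $D$ of bounded degree with arbitrarily long induced paths. For all values of $\bar w$ and $\bar c$, the formula $\eta$ is symmetric in $u,v$ and implies $u\not\approx v$.*

*If $\mathcal D$ is binary, we may also require the following. In (I), the formula is a literal $\theta(x;y)$ in two variables. In (II), the tuple $\bar w$ is empty and*

$$\eta=u\not\approx v\wedge\bigvee_{(\gamma,\delta,\ell)\in\Lambda}\big(\gamma(u)\wedge\delta(v)\wedge\ell(u,v)\big).$$

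*Here $\Lambda$ is finite, each $\ell$ is a literal, and $\gamma,\delta$ are quantifier-free formulae with parameters $\bar c$ that define non-empty sets for the chosen values of $\bar c$.*

*Proof.* If a literal has a staircase, Lemma 4.2.3 gives (I). Such a literal must mention both a parameter variable and an entry of $\bar y$. If $\mathcal D$ is binary, it mentions exactly one of each, and projection gives a staircase of width one.

Otherwise Lemma 4.2.2 and Theorem 2.3.1 apply. Every relation of $\mathcal D$ is then a Boolean combination of finitely many quantifier-free mutually algebraic formulae $\mu_j$, with parameters $\bar c$. Join two distinct elements if they occur together in a solution of some $\mu_j$. The resulting graph $G$ has bounded degree. It is defined by $\exists\bar w\,\eta$, where $\eta$ says that $u\not\approx v$ and that some $\mu_j$ holds of a tuple drawn from $u,v,\bar w$ that includes both $u$ and $v$.

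Suppose that the components of $G$ have bounded finite size. Regarded as structures with the relations $\mu_j$, they fall into finitely many isomorphism classes. Put the components of the finite classes into $K$, and identify the union of each infinite class with a product $S_i\times J_i$. Every solution of a $\mu_j$ lies within one component. Hence permutations of $J_i$ preserve all the $\mu_j$, and so all relations of $\mathcal D$. This makes $\mathcal D$ cellular, a contradiction.

Since $G$ has bounded degree, it therefore has arbitrarily long shortest paths. These paths are induced, which proves (II).

For binary $\mathcal D$, we first normalise the $\mu_j$. Include among them the unary relations and the formulae $R(u,u)$. A *colour* is a non-empty set defined by fixing the truth values of all the one-variable $\mu_j$. For a binary relation $R$ and colours $\gamma,\delta$, setting the two-variable $\mu_j$ to false determines a default value of $R(u,v)$. Let $\ell$ be whichever of $R(u,v)$ and $\neg R(u,v)$ contradicts that default. Let $\Lambda$ contain all these triples $(\gamma,\delta,\ell)$, and those obtained by exchanging $u$ and $v$.

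Each formula $u\not\approx v\wedge\gamma(u)\wedge\delta(v)\wedge\ell(u,v)$ is mutually algebraic, because it forces a two-variable $\mu_j$ to hold of $u$ and $v$. These formulae, the colours and equality generate all relations of $\mathcal D$. Using them as the $\mu_j$ in the argument above gives the stated form of $\eta$. ∎

## 4.3 Proof of undecidability

We construct a counter formula in each case of Theorem 4.2.4.

**Lemma 4.3.1.** *In case (I), $\mathrm{LRC}^{\mathrm{XF}}(\mathcal D)$ contains a counter formula. For binary $\mathcal D$ it can be chosen basic.*

*Proof.* Let $(\bar b_i,A_i)$ be a clean staircase of width $l$ for $\theta$. We use tuples of variables $\bar b,\bar x,\bar y$, and write $\mathbf{XF}\bar y$ for $\mathbf{XF}y_1,\dots,\mathbf{XF}y_l$. Let $\theta'(\bar b,\bar x,\bar u)$ say that $\theta(\bar b;\bar u)$ holds and that $\bar u$ agrees with $\bar x$ in some coordinates but not in all.

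The formula $\Gamma$ requires the following at every position.

- (P1) $\neg\mathit{zero}\Rightarrow\bar b\approx\mathbf X\bar b$, and $\neg\mathit{dec}\Rightarrow\bar y\approx\mathbf X\bar y$.
- (P2) $\mathit{inc}\Rightarrow\theta(\bar b;\bar x)\wedge\neg(x_1\approx\mathbf{XF}x_1)\wedge\bigwedge_sx_s\approx\mathbf{XF}y_s$.
- (P3) $\mathit{inc}\Rightarrow\neg[\theta'](\bar b,\bar x,\mathbf{XF}\bar y)$.
- (P4) $\mathit{dec}\Rightarrow\theta(\bar b;\bar y)$.
- (P5) $\mathit{zero}\Rightarrow\neg[\theta](\bar b,\mathbf{XF}\bar y)$.

For $l=1$, property (P3) is vacuous and we omit it. So $\Gamma$ is basic in the binary case.

To prove (C1), consider an increment at $p$ in a segment ending at $q$. Let $\bar a$ be the value of $\bar x$ at $p$. The tuple $\bar b$ is constant on the segment. By (P2) and (P5), some entry $a_s$ occurs in $y_s$ after $p$ but not after $q$. Its last occurrence is at a position $p'\in(p,q]$, which is a decrement by (P1).

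At $p'$, the value of $\bar y$ satisfies $\theta$ by (P4), and it agrees with $\bar a$ in coordinate $s$. By (P3) at $p$, it equals $\bar a$. Different increments carry different tuples by (P2). Hence $p\mapsto p'$ is injective, and Lemma 4.1.1 applies.

To prove (C2), take a correct sequence as in (C2). Choose $i_1<i_2<\cdots$ so that $|A_{i_k}|$ is at least the number of increments in segment $k$. Throughout that segment, give $\bar b$ the value $\bar b_{i_k}$. Assign the $j$th tuple of $A_{i_k}$ to $\bar x$ at the $j$th increment of the segment, and to $\bar y$ at its $j$th decrement. At other positions, give $\bar x$ its value at the next increment and $\bar y$ its value at the next decrement.

Properties (P1), (P2) and (P4) are immediate. During segment $k$, all future values of $\bar y$ lie in blocks of index at least $i_k$. A mixture of them satisfies $\theta(\bar b_{i_k};\cdot)$ only if it belongs to $A_{i_k}$. Distinct members of that block share no entry, which gives (P3). At the end of the segment all future values lie in later blocks, which gives (P5). ∎

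**Lemma 4.3.2.** *In case (II), $\mathrm{LRC}^{\mathrm{XF}}(\mathcal D)$ contains a counter formula. For binary $\mathcal D$ it can be chosen basic.*

*Proof.* We represent the counter by the distance between two pointers $x$ and $y$ on a path. The variable $y'$ holds the previous vertex of $y$, and $z$ supplies witnesses for edges. Write

$$E(t,t')=[\eta](t,t',\mathbf{XF}z,\dots,\mathbf{XF}z,\bar c),\qquad \mathit{move}=\mathit{dec}\vee\mathit{zero}.$$

The formula $\Gamma$ requires $x\approx y$ initially, and the following at every position.

- (Q1) $\bar c\approx\mathbf X\bar c$ and $z\approx\mathbf{XF}z$.
- (Q2) $\neg\mathit{move}\Rightarrow y\approx\mathbf Xy\wedge y'\approx\mathbf Xy'$.
- (Q3) $\mathit{move}\Rightarrow y\approx\mathbf Xy'\wedge\neg(y\approx\mathbf{XF}y)\wedge\neg E(y',\mathbf{XF}y)$.
- (Q4) If $\mathit{inc}\vee\mathit{zero}$ holds then $\neg(x\approx\mathbf{XF}x)$, and otherwise $x\approx\mathbf Xx$.
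- (Q5) $\mathit{inc}\Rightarrow E(x,\mathbf Xx)\wedge\mathbf X(x\approx\mathbf{XF}y)$.
- (Q6) $\mathit{dec}\Rightarrow x\not\approx y$, and $\mathit{zero}\Rightarrow x\approx y\wedge\mathbf X(x\approx y)$.

Consider any model of $\Gamma$. By (Q1), the set of future values of $z$ is the same at all positions. Hence $E$ is one fixed symmetric and irreflexive relation on $D$, whatever values $\bar c$ has.

Let $v_0,v_1,\dots$ be the successive values of $y$. By (Q2) and (Q3), they are distinct. Moreover, $E(v_i,v_j)$ implies $|i-j|=1$: if $j\ge i+2$, apply (Q3) when $y$ leaves $v_{i+1}$.

At a given position, let $a$ count the earlier increments and zero tests, and let $b$ count the earlier decrements and zero tests. We claim that $x=v_a$, $y=v_b$ and $a\ge b$. At an increment, (Q5) moves $x$ to $v_{a-1}$ or $v_{a+1}$, and (Q4) excludes the former. At a decrement, (Q6) gives $a>b$. At a zero test, (Q6) gives $a=b$, and both pointers advance. This proves the claim by induction. It also shows that the action sequence is correct, with counter value $a-b$. So (C1) holds.

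For (C2), let segment $k$ contain $n_k$ increments, and give $\bar c$ its values from Theorem 4.2.4. Fix a vertex $v_{-1}$. Choose induced paths in $G$ with $n_1,n_2,\dots$ edges, so that each avoids $v_{-1}$, the earlier paths, and their neighbours. This is possible because only finitely many vertices are excluded at each stage, and deleting them from a sufficiently long induced path leaves a long piece.

List the vertices of these paths consecutively as $v_0,v_1,\dots$. With $a,b$ as above, put $x=v_a$, $y=v_b$ and $y'=v_{b-1}$. Let $z$ run through a non-empty countable set containing witnesses $\bar w$ for all edges of the paths, taking each value infinitely often. Then $E$ contains these edges and is contained in the edge relation of $G$. Properties (Q1)–(Q6) follow.

For binary $\mathcal D$, the variable $z$ is unnecessary and $E(x,\mathbf Xx)$ is local. It remains to replace $\neg E(y',\mathbf{XF}y)$. For each $\delta$ occurring in $\Lambda$, add a variable $y_\delta$ and require $\mathbf G(\delta(y)\Rightarrow y_\delta\approx y)$. In (Q3), use instead

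$$\bigwedge_{(\gamma,\delta,\ell)\in\Lambda}\big(\gamma(y')\Rightarrow\neg[\ell](y',\mathbf{XF}y_\delta)\big).$$

This implies $\neg E(y',\mathbf{XF}y)$, so (C1) is preserved.

For (C2), first fix an element $d_\delta$ satisfying each $\delta$. Choose $v_{-1}$ and the paths to avoid these elements and their neighbours as well. Give $y_\delta$ the value of $y$ where $\delta(y)$ holds, and the value $d_\delta$ elsewhere. At a move, every future value of $y_\delta$ satisfies $\delta$, differs from $y'$, and is not adjacent to $y'$. The new condition therefore holds. ∎

A non-cellular system is infinite, so propositions are available. Combining Theorem 3.2.3, Theorem 4.2.4 and Lemmas 4.1.2, 4.3.1 and 4.3.2, we obtain the main result.

**Theorem 4.3.3.** *Let $\mathcal D$ be a constraint system with finitely many relations, including equality. The following are equivalent:*

1. *$\mathcal D$ is cellular;*
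2. *satisfiability for $\mathrm{LRC}^*(\mathcal D)$ is decidable;*
3. *satisfiability for $\mathrm{LRC}^{\mathrm{XF}}(\mathcal D)$ is decidable.*

*If they fail, satisfiability for $\mathrm{LRC}^{\mathrm{XF}}(\mathcal D)$ is $\Pi^0_1$-hard. If in addition $\mathcal D$ is binary, this hardness holds already for basic formulae.*

## 4.4 Linear orders without past constraints

Let $\mathcal D=(D,<,\approx)$ be an infinite linear order. Removing past constraints from the two undecidable logics of [Bha22] leaves the following.

- From $\mathrm{LRC}^\top(\mathcal D)$, there remain the constraints $x\approx\mathbf X^iy$, $x\approx\mathbf{XF}y$, $x<\mathbf{XF}y$ and $x>\mathbf{XF}y$.
- In $\mathrm{CLRV}^{\mathrm{XF},\mathrm{XF}^{-1},\mathrm{int}}(\mathcal D)$, variables are either local or remote. Local variables allow $x\approx\mathbf X^iy$ and $x<\mathbf X^iy$. Remote variables allow $x\approx\mathbf X^iy$ and $x\approx\mathbf{XF}y$. A local and a remote variable may be tested for equality at the same position.

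The first logic has no local order constraints and the second has no remote ones, so Theorem 4.3.3 does not cover them.

**Problem 2.** Is satisfiability decidable for these two logics without past constraints?

For the first logic, this is the last question of [Bha22].

**Theorem 4.4.1.** *Over every infinite linear order, satisfiability for both logics is $\Pi^0_1$-hard without past constraints or past operators.*

*Proof.* The order contains an infinite strictly monotone sequence. Both logics can express their order constraints for the reversed order, so assume that $d_0<d_1<\cdots$. Require the following at every position.

- (R1) $\neg\mathit{dec}\Rightarrow y\approx\mathbf Xy$.
- (R2) $\mathit{inc}\Rightarrow x\approx\mathbf{XF}y\wedge\neg(x\approx\mathbf{XF}x)$.
- (R3) $\neg(x>\mathbf{XF}x)$, and $\mathit{zero}\Rightarrow\neg(x>\mathbf{XF}y)$.

Let $d$ be the value of $x$ at an increment $p$, in a segment ending at $q$. The variable $x$ never decreases and never repeats $d$, so its value at $q$ exceeds $d$. By (R3), $d$ does not occur in $y$ after $q$. By (R2) and (R1), its last occurrence in $y$ is at a decrement between $p$ and $q$. Different increments carry different values, so Lemma 4.1.1 gives (C1).

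For (C2), put $x=d_a$ and $y=d_b$, where $a$ and $b$ count the earlier increments and decrements. Thus we have a counter formula in the first logic.

For the second logic, take $x,y$ remote, and add local variables $x',y'$ that always equal them. Replace (R3) by the local conditions that $x'$ and $y'$ never decrease and that $\mathit{zero}\Rightarrow x'\approx y'$. These imply (R3), and they hold in the model just described. Lemma 4.1.2 applies to both logics. ∎

The same argument explains the restriction on constraints in Section 2.1. Over $(\mathbb N,\approx)$, replace (R3) by $\mathit{zero}\Rightarrow\neg(\langle\mathit{inc}?\rangle^{-1}x\approx\mathbf{XF}y)$. The result is again a counter formula. Allowing past and future terms in one constraint would therefore make even pure equality undecidable.

## 4.5 Two-variable logic

**Problem 3.** Fix a binary constraint system $\mathcal D$. Given a sentence of $\mathrm{FO}^2(\mathcal D)$, does some data word satisfy it?

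This logic sees only one value per position, so we must first simulate registers. Any regular condition on the letters can be imposed by recording the states of an automaton in the letters.

For a register $r$, use letters $\mathit{set}_r$, $\mathit{read}_r$ and $\mathit{drop}_r$ in a finite word. Require that $\mathit{set}_r$ and $\mathit{drop}_r$ alternate, starting with the former and ending with the latter. Add the following conditions, all expressible with two variables.

- The $\mathit{set}_r$ positions have distinct values, and so do the $\mathit{drop}_r$ positions.
- Every $\mathit{drop}_r$ has the value of an earlier $\mathit{set}_r$.
- Every $\mathit{read}_r$ has the value of an earlier $\mathit{set}_r$ and of a later $\mathit{drop}_r$.

By induction, the $k$th drop has the value of the $k$th set. Consequently every read returns the value most recently set. Conversely, these conditions allow any use of a register that never receives the same value twice.

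**Theorem 4.5.1.** *Let $\mathcal D$ be a binary constraint system. Satisfiability for $\mathrm{FO}^2(\mathcal D)$ over finite data words is decidable if and only if $\mathcal D$ is cellular. The same holds over infinite data words.*

*Proof.* If $\mathcal D$ is cellular, store the labels of Lemma 3.1.1 in the letters. Each relation of $\mathcal D$ becomes a Boolean combination of letter tests and equality, and Theorem 2.2.2 applies.

Otherwise we reduce from the halting problem for two-counter machines. We may assume that halting computations end with successful zero tests of both counters. It suffices to treat finite words, since they can be padded with an infinite suffix of blank letters. The control of the machine is a regular condition. For each counter, we use the two cases of Theorem 4.2.4.

In case (I), we have a staircase $(b_i,A_i)$ for a literal $\theta(x;y)$. The $b_i$ are distinct: for $i<j$, the formula $\theta$ separates $b_i$ from $b_j$ on $A_j$. Use one register, set initially and reloaded after each zero test.

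- An increment reads a value $b$ from the register. The next position has the letter $\mathit{put}$ and a value $d$ with $\theta(b;d)$.
- A decrement is a position with the letter $\mathit{get}$.
- A zero test reads $b$ and requires that no later $\mathit{get}$ has a value $d$ with $\theta(b;d)$.

Require distinct values among the puts and among the gets. Require also that each put has a later get with the same value, and that each get has an earlier put with the same value. Then decrements never outnumber increments, and every increment is matched before the next zero test. So the simulation is exact. Conversely, a halting computation gives a model by using a new, sufficiently large block for each segment.

In case (II), begin the word with positions carrying $\bar c$, each marked by a letter that occurs exactly once. Then $\eta$ is expressible between two positions: each of its atoms mentions at most two values, so a variable can be reused to fetch a parameter. Continue with a block of distinct values $v_0,\dots,v_N$, and require that $\eta$ holds within this block only between consecutive positions.

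Use two registers, both first set to $v_0$. An increment drops the first register and, at the next position, sets it to a value of the block that is $\eta$-related to the dropped value. A decrement does the same with the second register. Registers never repeat a value, so each runs through $v_0,v_1,\dots$ in order. The counter is the difference of their indices.

By reading the two registers at adjacent positions, require that they are equal at a zero test and different before a decrement. The simulation is again exact. Conversely, a sufficiently long induced path in $G$ gives a model for any halting computation. ∎

# Conclusion

We have determined the constraint systems, with finitely many relations including equality, over which LTL with local and remote quantifier-free constraints is decidable on infinite models. They are exactly the cellular systems, where the logic reduces to the Temporal Logic of Repeating Values. Every other system contains a staircase or long paths in a definable graph of bounded degree, and either configuration yields a counter. For binary systems, the same boundary governs two-variable logic on data words.

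The classification uses the relations of the domain remotely. If equality is the only remote relation, Theorem 4.4.1 still gives undecidability for infinite linear orders, but we do not know the boundary for other domains. We also leave open whether, for relations of higher arity, remote constraints built from single literals already give the same classification.

# Bibliography

[BB07] H. Björklund and M. Bojańczyk. *Shuffle expressions and words with nested data.* MFCS 2007.

[BDMSS11] M. Bojańczyk, C. David, A. Muscholl, T. Schwentick and L. Segoufin. *Two-variable logic on data words.* ACM Transactions on Computational Logic 12(4), 2011.

[Bha22] A. Bhaskar. *LTL with Local and Remote Data Constraints.* M.Sc. thesis, Chennai Mathematical Institute, 2020. arXiv:2206.01692, 2022.

[BL22a] S. Braunfeld and M. C. Laskowski. *Mutual algebraicity and cellularity.* Archive for Mathematical Logic 61, 2022. arXiv:1911.06303.

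[BL22b] S. Braunfeld and M. C. Laskowski. *Worst-case expansions of complete theories.* Model Theory 1, 2022.

[BP23] A. Bhaskar and M. Praveen. *Constraint LTL with remote access.* FSTTCS 2023, LIPIcs 284, 41:1–41:21.

[DD07] S. Demri and D. D'Souza. *An automata-theoretic approach to constraint LTL.* Information and Computation 205, 2007, 380–415.

[DDG12] S. Demri, D. D'Souza and R. Gascon. *Temporal logics of repeating values.* Journal of Logic and Computation 22(5), 2012.

[DFP16] S. Demri, D. Figueira and M. Praveen. *Reasoning about data repetitions with counter systems.* Logical Methods in Computer Science 12(3), 2016.

[DL09] S. Demri and R. Lazić. *LTL with the freeze quantifier and register automata.* ACM Transactions on Computational Logic 10(3), 2009.

[DT16] N. Decker and D. Thoma. *On freeze LTL with ordered attributes.* FoSSaCS 2016.

[Las16] S. Lasota. *Decidability border for Petri nets with data: WQO dichotomy conjecture.* Petri Nets 2016.

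[LT20] M. C. Laskowski and C. A. Terry. *Uniformly bounded arrays and mutually algebraic structures.* Notre Dame Journal of Formal Logic 61(2), 2020. arXiv:1803.10054.

[May03] R. Mayr. *Undecidable problems in unreliable computations.* Theoretical Computer Science 297, 2003.

[OW06] J. Ouaknine and J. Worrell. *On metric temporal logic and faulty Turing machines.* FoSSaCS 2006.

[Sch90] J. H. Schmerl. *Coinductive $\aleph_0$-categorical theories.* Journal of Symbolic Logic 55, 1990.

[TZ22] S. Toruńczyk and T. Zeume. *Register automata with extrema constraints, and an application to two-variable logic.* Logical Methods in Computer Science 18(1), 2022.
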